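\documentclass[leqno,11pt]{article}
\usepackage[letterpaper,textwidth=16.5cm,textheight=23cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\var}{\mathsf{Var}}
\DeclareMathOperator{\are}{ARE}
\DeclareMathOperator{\sign}{sign}
\newcommand{\asin}{\operatorname{sin}^{-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal L}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\title{Monotonicity of the asymptotic relative efficiency between the Pearson, Kendall and Spearman statistics: a proof by power series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The correlation $\rho$ of a bivariate normal population can be tested with Pearson's $R$, Kendall's $T$ or Spearman's $S$. Molzon and Pinelis proved that, for each of the asymptotic relative efficiencies $\are_{R,T}$, $\are_{T,S}$ and $\are_{R,S}$, the quotient $q_a(\rho)=(\are(\rho)-\are(a)-\are'(a)(\rho-a))/(\rho-a)^2$ increases on $(0,1)$ when $a=0$ or $a=1$. Their proof treats six cases separately and depends on computer algebra. We give a short proof that can be checked by hand. It shows that each of the three efficiencies is a power series in $\rho^2$ with positive coefficients. This covers the six cases at once, and it also gives the monotonicity of $q_a$ for every $a\in[0,1]$, which Molzon and Pinelis left open.
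\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A hypothesis $\rho=\rho_0$ about the correlation of a bivariate normal population is usually tested with Pearson's statistic $R$ or with one of two rank statistics, Spearman's $S$ and Kendall's $T$. The cost of passing to ranks is measured by Pitman's asymptotic relative efficiency ($\are$). At $\rho_0=0$ the values $\are_{R,S}=\are_{R,T}=\pi^2/9$ are classical; see \cite{hot36} and the references in \cite{pin23}. Numerical comparisons at other values of $\rho_0$ can be found in \cite{croux10,xu13}. Molzon and Pinelis \cite{mp09} proved that $\are_{R,T}$, $\are_{T,S}$ and $\are_{R,S}$ increase with $|\rho_0|$. They deduced this from their main result \cite[Theorem~2.1]{mp09}, which says that a second-order difference quotient $q_a$ of each $\are$ is increasing when the base point $a$ is $0$ or $1$.

Here we give a simpler proof of that theorem. The proof works for every $a\in[0,1]$, and so answers a question raised in \cite[Section~3.2]{mp09}. It goes through a stronger statement, Theorem~\ref{thm:series}: as functions of $\rho_0^2$, the three efficiencies have positive Taylor coefficients.

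We use Pitman's formula in the following form; see \cite{noe55} or \cite[Section~2]{pin23}. Suppose that two sequences of statistics $T_j=(T_{j,n})$, $j=1,2$, satisfy
\begin{equation}\label{eq:clt}
\P_\rho\Bigl(\sqrt n\,\frac{T_{j,n}-\mu_{T_j}(\rho)}{\sigma_{T_j}(\rho)}\le z\Bigr)\longrightarrow\Phi(z)\qquad(n\to\infty)
\end{equation}
uniformly in $z\in\mathbb R$ and in $\rho$ near $\rho_0$. Here $\Phi$ is the standard normal distribution function, and $\sigma_{T_j}$ and $\mu_{T_j}'$ are assumed positive and continuous. Then, for one-sided and two-sided alternatives alike,
\begin{equation}\label{eq:are}
\are_{T_1,T_2}(\rho_0)=\biggl(\frac{\mu_{T_1}'(\rho_0)/\sigma_{T_1}(\rho_0)}{\mu_{T_2}'(\rho_0)/\sigma_{T_2}(\rho_0)}\biggr)^2 .
\end{equation}

The means and variances needed in \eqref{eq:are} have long been known. Those of $T$ are due to Esscher \cite{ess24}, the mean of $S$ to Moran \cite{moran48}, and the variance of $S$ to David and Mallows \cite{david61}. Like \cite{mp09}, we start from these formulas. The first few terms of the power series of the variance of $S$ were computed in \cite{ken49,dks51}; what we need is control of all the terms.

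The proof in \cite{mp09}, which is the only earlier one that we know of, applies l'Hospital-type rules for monotonicity. The numerator and denominator of $q_a$ are differentiated up to ten times, with multipliers built from polynomials of degree up to $22$. The resulting algebraic inequalities are decided by Mathematica, and sign patterns are then traced back through all the steps in each of six cases.

We keep two observations from \cite{mp09}, and prove them again in Lemma~\ref{lem:ode}: two weighted differentiations turn $\sigma_S^2$ into an algebraic function, and $\sigma_S^2$ has a double zero at $\rho=1$. We read the first as a two-term recurrence for Taylor coefficients, and we use the second to express coefficients as tails of series. The other tools are Laplace's integral for the Legendre polynomials and the fact that the reciprocal of a series with signs $+,-,-,\dots$ has positive coefficients. The latter device is familiar from renewal theory and from the work of Kaluza \cite{kal28}.

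\section{Monotonicity and series expansions of the ARE in the bivariate normal model}\label{sec:mon}

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from a bivariate normal distribution with correlation $\rho\in(-1,1)$, and let $\bar X$ and $\bar Y$ be the sample means. With all indices running from $1$ to $n$, the three statistics are given almost surely by
\begin{gather*}
R=\frac{\sum_i(X_i-\bar X)(Y_i-\bar Y)}{\sqrt{\sum_i(X_i-\bar X)^2\sum_i(Y_i-\bar Y)^2}},\qquad
S=\frac3{n^3-n}\sum_{i,j,k}\sign(X_i-X_j)\sign(Y_i-Y_k),\\
T=\frac1{n^2-n}\sum_{i,j}\sign(X_i-X_j)\sign(Y_i-Y_j).
\end{gather*}
We write $\are_{T_1,T_2}(x)$ for the efficiency of $T_1$ relative to $T_2$ in testing $\rho=x$ against $\rho\ne x$, $\rho>x$ or $\rho<x$. Values of the $\are$ and of its derivative at $x=1$ are limits from the left. Monotonicity is always strict.

\begin{thm}\label{thm:quad}
Let $(T_1,T_2)$ be $(R,T)$, $(T,S)$ or $(R,S)$. For every $a\in[0,1]$, the function
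\[
q_a(x)=q_{T_1,T_2;a}(x):=\frac{\are_{T_1,T_2}(x)-\are_{T_1,T_2}(a)-\are_{T_1,T_2}'(a)(x-a)}{(x-a)^2}
\]
increases on $[0,1)\setminus\{a\}$. For $a=0$ and $a=1$ its limits at the ends of the interval are as follows:
\[
\begin{array}{c|cc|cc}
(T_1,T_2)&q_0(0+)&q_0(1-)&q_1(0+)&q_1(1-)\\ \hline
(R,T)&0.0966\ldots&0.1125\ldots&0.1510\ldots&0.2247\ldots\\
(T,S)&0.0984\ldots&0.1904\ldots&0.5516\ldots&1.8200\ldots\\
(R,S)&0.2045\ldots&0.3428\ldots&0.8682\ldots&2.6639\ldots
\end{array}
\]
\end{thm}

The cases $a=0$ and $a=1$ make up Theorem~2.1 of \cite{mp09}. The monotonicity will follow from the next result.

\begin{thm}\label{thm:series}
For each of these three pairs,
\[
\are_{T_1,T_2}(x)=\sum_{j=0}^\infty d_jx^{2j}\qquad(-1<x<1),
\]
where $d_j>0$ for all $j$ and the series converges for $x^2<3/2$.
\end{thm}

Theorem~\ref{thm:series} also gives polynomial bounds of any even degree. For $m=1$ they are the bounds $L_0$ and $U_0$ of \cite[Corollary~2.3]{mp09}.

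\begin{cor}\label{cor:bounds}
Each of the three efficiencies increases with $|x|$. Moreover, for $m\ge1$ and $0<|x|<1$,
\[
0<\are(x)-\sum_{j=0}^m d_jx^{2j}<\Bigl(\are(1)-\sum_{j=0}^m d_j\Bigr)x^{2m}.
\]
\end{cor}

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:var} expresses the efficiencies through two analytic functions, each satisfying a simple differential equation. Section~\ref{sec:proof.mon} determines the signs of the Taylor coefficients.

\subsection{Asymptotic normality, means and variances of $R$, $S$ and $T$}\label{sec:var}

The statistics are invariant under changes of location and scale, so we take $X_i$ and $Y_i$ to be standard normal. Each of $R$, $S$, $T$ then has the form
\begin{equation}\label{eq:lin}
\mu(\rho)+\frac1n\sum_{i=1}^n\ell_\rho(Z_i)+r_n,
\end{equation}
where $\E\ell_\rho(Z_1)=0$, $\E|\ell_\rho(Z_1)|^3$ is bounded in $\rho$, and $\sqrt n\,r_n\to0$ in probability uniformly in $\rho$.

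Indeed, $R$ is a smooth function of the sample means of $X,Y,X^2,Y^2,XY$ near $(0,0,1,1,\rho)$, and these means have variance at most $2/n$. Taylor's formula gives \eqref{eq:lin} with $\ell_\rho(Z_1)=X_1Y_1-\frac\rho2(X_1^2+Y_1^2)$. Next, $T$ is a $U$-statistic with a bounded kernel, and $S$ differs by at most a constant times $1/n$ from the $U$-statistic with kernel
\[
\psi_S(Z_1,Z_2,Z_3):=\tfrac12\sum_{\{i,j,k\}=\{1,2,3\}}\sign(X_i-X_j)\sign(Y_i-Y_k).
\]
For a $U$-statistic with a bounded symmetric kernel $\psi$ of degree $m$, Hoeffding's projection \cite{hoeff48} gives \eqref{eq:lin} with $\mu=\E\psi$, $\ell_\rho(Z_1)=m(\E[\psi\mid Z_1]-\mu)$ and $\E r_n^2=O(n^{-2})$. The implied constant depends only on $m$ and $\sup|\psi|$.

Put $\sigma^2(\rho):=\var\ell_\rho(Z_1)$. For $S$ and $T$ this is the limit of $n$ times the variance of the statistic. With $x$ in place of $\rho$, the classical formulas \cite{ess24,moran48,david61} are
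\begin{equation}\label{eq:moments}
\begin{aligned}
\mu_R(x)&=x,&\sigma_R^2(x)&=(1-x^2)^2,\\
\mu_T(x)&=\frac2\pi\asin x,&\sigma_T^2(x)&=\frac49-\frac{16}{\pi^2}\Bigl(\asin\frac x2\Bigr)^2,\\
\mu_S(x)&=\frac6\pi\asin\frac x2,\qquad&\sigma_S^2(x)&=1+\frac{72}{\pi^2}\int_0^x\frac{J(y)\,dy}{\sqrt{4-y^2}}.
\end{aligned}
\end{equation}
Here $J(x):=\varphi_1+2\varphi_2+2\varphi_3+4\varphi_4-9\asin\frac x2$, with
\begin{align*}
\varphi_1&:=\asin\frac{x^3}{4(2-x^2)},&\varphi_2&:=\asin\frac{x}{2(3-x^2)},\\
\varphi_3&:=\asin\frac{x\sqrt{4-x^2}}{\sqrt{8(2-x^2)}},&\varphi_4&:=\asin\frac{x\sqrt{4-x^2}}{2\sqrt{3-x^2}}.
\end{align*}
The formula for $\sigma_S^2$ is that of David and Mallows, written in the variable of integration used in \cite[(3.9)]{mp09}.

Let $t:=x^2$. The variances are even in $x$, so we may define
\[
K(t):=\frac{\pi^2}4\,\sigma_T^2(x),\qquad F(t):=\frac{\pi^2}{36}\,\sigma_S^2(x).
\]
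By \eqref{eq:moments}, the right-hand side of \eqref{eq:are} for the pairs $(R,T)$, $(R,S)$ and $(T,S)$ is, respectively,
\begin{equation}\label{eq:ABC}
A(t):=\frac{K(t)}{1-t},\qquad B(t):=\frac{(4-t)F(t)}{(1-t)^2},\qquad C(t):=\frac{B(t)}{A(t)}.
\end{equation}
By \eqref{eq:lin} and the Berry--Esseen theorem for i.i.d.\ sums, \eqref{eq:clt} holds near every point at which $\sigma>0$. Clearly $\sigma_R$ and $\sigma_T$ are positive on $(-1,1)$. So is $\sigma_S$, since we shall prove, without using \eqref{eq:clt}, that $B>0$ on $[0,1)$. Thus $A$, $B$ and $C$ are the three efficiencies.

Let $\Delta$ be the complex disc $|t|<3/2$, and put
\begin{gather*}
\LL:=2t(4-t)\frac{d^2}{dt^2}+(4-2t)\frac d{dt},\qquad H(t):=-9+\frac{U(t)}{2-t}+\frac{V(t)}{3-t},\\
U(t):=\frac{16-2t+t^2}{\sqrt{16-12t+t^2}},\qquad V(t):=\frac{2(3+t)}{\sqrt{9-4t}}+\frac{4(12-6t+t^2)}{\sqrt{12-8t+t^2}}.
\end{gather*}
The smallest zero of any of these denominators is $6-2\sqrt5>3/2$, so $H$ is analytic in $\Delta$.

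\begin{lem}\label{lem:ode}
The functions $K$ and $F$ extend analytically to $\Delta$, and
\[
\LL K=-4,\qquad\LL F=H,\qquad K(1)=F(1)=F'(1)=0.
\]
\end{lem}

\begin{proof}
Using $\varphi_i'=(\sin\varphi_i)'/\cos\varphi_i$, one finds
\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{c|c|c}
i&\cos^2\varphi_i&\sqrt{4-x^2}\;\varphi_i'(x)\\ \hline
1&\dfrac{(4-t)(16-12t+t^2)}{16(2-t)^2}&\dfrac{t(6-t)}{(2-t)\sqrt{16-12t+t^2}}\\
2&\dfrac{(4-t)(9-4t)}{4(3-t)^2}&\dfrac{3+t}{(3-t)\sqrt{9-4t}}\\
3&\dfrac{16-12t+t^2}{8(2-t)}&\dfrac{8-4t+t^2}{(2-t)\sqrt{16-12t+t^2}}\\
4&\dfrac{12-8t+t^2}{4(3-t)}&\dfrac{12-6t+t^2}{(3-t)\sqrt{12-8t+t^2}}
\end{array}
\]
Adding the last column with weights $1,2,2,4$ gives $\sqrt{4-x^2}\,J'(x)=H(x^2)$. Hence $J$ extends to an odd analytic function on $|x|^2<3/2$, and $\sigma_S^2$ to an even one. Therefore $F$ is analytic in $\Delta$. Differentiating $\sigma_S^2$ in \eqref{eq:moments} gives
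\begin{equation}\label{eq:J}
x\sqrt{4-x^2}\,F'(x^2)=J(x),
\end{equation}
and one more differentiation gives $\LL F=H$. The same argument applies to $K$, with $-4\asin\frac x2$ in place of $J$, and gives $\LL K=-4$.

The equality $K(1)=0$ is immediate from \eqref{eq:moments}. The bounded kernel $\psi_S$ equals $1$ when $X_1,X_2,X_3$ and $Y_1,Y_2,Y_3$ are in the same order, and the probability of this event tends to $1$ as $\rho\uparrow1$. So
\[
\sigma_S^2=9\var\E[\psi_S\mid Z_1]\le9\E(\psi_S-1)^2\to0,
\]
that is, $F(1)=0$. Finally, at $x=1$ we have $\varphi_1=\varphi_2=\asin\frac14$ and $\varphi_3=\varphi_4=\asin\sqrt{3/8}$. Then $\cos2\varphi_3=\frac14=\sin\varphi_1$, so $\varphi_1+2\varphi_3=\frac\pi2$. Thus $J(1)=\frac{3\pi}2-\frac{9\pi}6=0$, and $F'(1)=0$ by \eqref{eq:J}.
\end{proof}

\subsection{Proofs of positivity and monotonicity}\label{sec:proof.mon}

From now on $n$ indexes Taylor coefficients at $t=0$. The coefficients of a function are denoted by the corresponding lower-case letter, so that $F=\sum f_nt^n$, $H=\sum h_nt^n$, and so on. We shall use two rules, valid for any function $D$ analytic in $\Delta$. First,
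\begin{equation}\label{eq:rec}
\LL D=\sum_{n\ge0}\bigl(4(n+1)(2n+1)d_{n+1}-2n^2d_n\bigr)t^n.
\end{equation}
Second, if $D(1)=0$, then $D/(1-t)$ is analytic in $\Delta$ and
\begin{equation}\label{eq:tail}
\frac{D(t)}{1-t}=\sum_{n\ge0}(d_0+\dots+d_n)t^n=-\sum_{n\ge0}\Bigl(\sum_{j>n}d_j\Bigr)t^n.
\end{equation}

The plan is to write
\[
C=1+\frac{(4-t)(B-A)}{(4-t)A}
\]
and to show that the coefficients of the numerator have signs $0,+,+,\dots$, while those of the denominator have signs $+,-,-,\dots$. The only term that takes work is $(4-t)B=(4-t)^2F/(1-t)^2$, and the next two lemmas deal with it.

\begin{lem}\label{lem:H}
For all $n\ge1$ one has $2h_{n+1}>h_n>0$. Also,
\begin{equation}\label{eq:h}
h_0=-1.714\ldots,\qquad h_1=2.862\ldots,\qquad h_2=1.885\ldots,\qquad h_3=1.123\ldots.
\end{equation}
\end{lem}

\begin{proof}
Write $H=-9+P+G$, where $P:=U/(2-t)$ and $G:=V/(3-t)$. Then, with $p_{-1}=g_{-1}=0$,
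\begin{equation}\label{eq:pg}
2p_n=p_{n-1}+u_n,\qquad 3g_n=g_{n-1}+v_n.
\end{equation}
The binomial series and \eqref{eq:pg} give the following values, and hence \eqref{eq:h}:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccc}
n&0&1&2&3\\ \hline
u_n&4&1&\frac{25}{32}&\frac{25}{64}\\
v_n&2+8\sqrt3&\frac{10}9-\frac43\sqrt3&\frac8{27}+\frac13\sqrt3&\frac{76}{729}+\frac7{54}\sqrt3\\
p_n&2&\frac32&\frac{73}{64}&\frac{49}{64}\\
g_n&\frac23+\frac83\sqrt3&\frac{16}{27}+\frac49\sqrt3&\frac8{27}+\frac7{27}\sqrt3&\frac{292}{2187}+\frac7{54}\sqrt3
\end{array}
\]

To bound the remaining coefficients we use Laplace's integral. Let $\xi$ have the arcsine law on $[\alpha,\beta]$, that is, $\xi=\frac{\alpha+\beta}2+\frac{\beta-\alpha}2\cos\theta$ with $\theta$ uniform on $[0,\pi]$. Then, for small $t$,
\[
\frac1{\sqrt{(1-\alpha t)(1-\beta t)}}=\E\frac1{1-\xi t}=\sum_{n\ge0}t^n\E\xi^n .
\]
The three square roots in $U$ and $V$ correspond to arcsine variables $\xi_1,\xi_2,\xi_3$ on the intervals $[\frac{3-\sqrt5}8,\frac{3+\sqrt5}8]$, $[0,\frac49]$ and $[\frac16,\frac12]$. So, for $n\ge2$,
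\begin{align*}
u_n&=\tfrac14\E\bigl[\xi_1^{n-2}(16\xi_1^2-2\xi_1+1)\bigr],\\
v_n&=\tfrac23\E\bigl[\xi_2^{n-2}(3\xi_2^2+\xi_2)\bigr]+\tfrac2{\sqrt3}\E\bigl[\xi_3^{n-2}(12\xi_3^2-6\xi_3+1)\bigr].
\end{align*}
The three quadratic factors are almost surely positive, the first and third because their discriminants are negative.

By the Cauchy--Schwarz inequality, $u_{n+1}/u_n$ is nondecreasing for $n\ge2$, so it is at least $u_3/u_2=\frac12$. Since $\xi_2,\xi_3\le\frac12$, we also have $v_{n+1}\le\frac12v_n$ for $n\ge2$. As $u_2>\frac34$ and $v_2<1$, it follows that
\[
u_n>3\cdot2^{-n}\quad\text{and}\quad0<v_n<4\cdot2^{-n}\qquad(n\ge2).
\]
Since $p_1>0$ and $0<g_1<2$, induction in \eqref{eq:pg} gives $p_n>0$ and $0<g_n<4\cdot2^{-n}$ for all $n\ge1$. For such $n$ we conclude that $h_n=p_n+g_n>0$ and
\[
2h_{n+1}-h_n=u_{n+1}+\tfrac23v_{n+1}-\tfrac13g_n>\bigl(\tfrac32-\tfrac43\bigr)2^{-n}>0.\qedhere
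\]
\end{proof}

\begin{lem}\label{lem:W}
Let $W:=(4-t)^2F$. Then $w_n>0$ for all $n\ge4$.
\end{lem}

\begin{proof}
By \eqref{eq:rec}, the equation $\LL F=H$ says that
\begin{equation}\label{eq:f}
4(n+1)(2n+1)f_{n+1}=2n^2f_n+h_n\qquad(n\ge0).
\end{equation}
In particular, $4f_1=h_0$ and $24f_2=\frac12h_0+h_1>2$. By Lemma~\ref{lem:H} and induction, $f_n>0$ for all $n\ge2$. It follows also that $60f_3>h_2$.

Now use \eqref{eq:f} to eliminate $f_{n+2}$ and then $f_{n+1}$ from $w_{n+2}=16f_{n+2}-8f_{n+1}+f_n$. This gives
\begin{multline*}
(n+1)(n+2)(2n+1)(2n+3)\,w_{n+2}\\
=4(n+1)(2n+1)h_{n+1}-2(n^2+5n+5)h_n+(15n^2+25n+6)f_n.
\end{multline*}
For $n=2$ the right-hand side is $60h_3-38h_2+116f_2>67-72+9>0$. For $n\ge3$, Lemma~\ref{lem:H} shows that it exceeds
\[
2(n^2-2n-4)h_n+(15n^2+25n+6)f_n.
\]
If $n\ge4$, both terms are positive. If $n=3$, their sum is $216f_3-2h_3>3h_2-2h_3>0$.
\end{proof}

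\begin{proof}[Proof of Theorem~\ref{thm:series}]
We begin with $A$. By \eqref{eq:rec}, the equation $\LL K=-4$ gives
\[
k_1=-1,\qquad k_{n+1}=\frac{n^2}{2(n+1)(2n+1)}\,k_n\quad(n\ge1).
\]
Thus $k_n<0$ and $|k_{n+1}|<\frac14|k_n|$ for $n\ge1$. By \eqref{eq:tail}, $a_n=\sum_{j>n}|k_j|$, whence $0<a_{n+1}<\frac14a_n$ for all $n\ge0$. So $A$ has positive coefficients, and
\[
(4-t)A=4a_0-N,
\]
where $N(0)=0$ and all other coefficients of $N$ are positive.

Next, $W$ has a double zero at $t=1$ by Lemma~\ref{lem:ode}, so \eqref{eq:tail} applies twice. By Lemma~\ref{lem:W}, the coefficients of $W/(1-t)$ are negative for $n\ge3$, and hence those of $W/(1-t)^2=(4-t)B$ are positive for $n\ge2$. Therefore
\[
M:=(4-t)(B-A)=(4-t)B-4a_0+N
\]
has $m_n>0$ for $n\ge2$. Moreover, \eqref{eq:ABC} with $k_0=\pi^2/9$ and $f_0=\pi^2/36$ gives
\begin{equation}\label{eq:at0}
a_0=b_0=\frac{\pi^2}9,\qquad a_1=\frac{\pi^2}9-1=0.096\ldots,\qquad b_1=7f_0+4f_1=\frac{7\pi^2}{36}+h_0=0.204\ldots.
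\end{equation}
Hence $m_0=0$ and $m_1=4(b_1-a_1)>0$.

For $0\le t<3/2$ we have $(4-t)A(t)>0$, so $0\le N(t)<4a_0$ and
\[
C=1+\frac M{4a_0-N}=1+\frac M{4a_0}\sum_{j\ge0}\Bigl(\frac N{4a_0}\Bigr)^j .
\]
All coefficients on the right are nonnegative, so the terms may be collected into a power series that converges on $[0,3/2)$. Its coefficients satisfy $c_0=1$ and $c_n\ge m_n/(4a_0)>0$ for $n\ge1$. Finally, $B=AC$ is a product of two series with positive coefficients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
By Theorem~\ref{thm:series}, each $\are$ extends analytically to a neighborhood of $[0,1]$, and $\are''$ increases on $[0,1]$. Taylor's formula gives
\[
q_a(x)=\int_0^1(1-s)\are''\bigl((1-s)a+sx\bigr)\,ds,
\]
so $q_a$ increases for every $a\in[0,1]$.

It remains to evaluate the limits. Let $\are(x)=D(x^2)$, where $D$ is $A$, $B$ or $C$. Then
\begin{equation}\label{eq:ends}
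\begin{aligned}
q_0(0+)&=D'(0),&q_0(1-)&=D(1)-D(0),\\
q_1(0+)&=D(0)-D(1)+2D'(1),\qquad&q_1(1-)&=D'(1)+2D''(1).
\end{aligned}
\end{equation}
The values at $0$ come from \eqref{eq:at0}, with $h_0=\frac8{\sqrt3}-\frac{19}3$ and $c_1=(b_1-a_1)/a_0$. For the values at $1$, put $t=1+\eps$. Then
\[
\LL=(6+4\eps-2\eps^2)\frac{d^2}{d\eps^2}+(2-2\eps)\frac d{d\eps},
\]
and the binomial series gives $H=-9+P+G$ with
\[
\sqrt5\,P=15+30\eps+52\eps^2+O(\eps^3),\qquad\sqrt5\,G=18+12\eps+\tfrac{268}{25}\eps^2+O(\eps^3).
\]
We know that $K(1)=F(1)=F'(1)=0$, and \eqref{eq:moments} gives $K'(1)=-\gamma$ with $\gamma:=2\pi/(3\sqrt3)$. Comparing powers of $\eps$ in $\LL K=-4$ and $\LL F=H$, we obtain
\begin{align*}
A=-\frac K\eps&=\gamma+\frac{2-\gamma}6\,\eps+\frac{\gamma-1}9\,\eps^2+O(\eps^3),\\
\frac B{3-\eps}=\frac F{\eps^2}&=\Bigl(\frac{11}{4\sqrt5}-\frac34\Bigr)+\Bigl(\frac1{4\sqrt5}+\frac14\Bigr)\eps+\Bigl(\frac{429}{400\sqrt5}-\frac3{16}\Bigr)\eps^2+O(\eps^3).
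\end{align*}
Together with $C=B/A$, these expansions determine the quantities in \eqref{eq:ends} exactly. Rounded to six decimals, they are
\[
\begin{array}{c|c|ccccc}
(T_1,T_2)&D&D(0)&D'(0)&D(1)&D'(1)&D''(1)/2\\ \hline
(R,T)&A&1.096623&0.096623&1.209200&0.131800&0.023244\\
(T,S)&C&1&0.098426&1.190467&0.371046&0.362248\\
(R,S)&B&1.096623&0.204559&1.439512&0.605573&0.514606
\end{array}
\]
Substitution into \eqref{eq:ends} yields the twelve stated limits.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounds}]
The monotonicity holds because every $d_j$ is positive. For the same reason, when $0<|x|<1$ the tail $\sum_{j>m}d_jx^{2j}$ lies strictly between $0$ and $x^{2m}\sum_{j>m}d_j$.
\end{proof}

\end{document}
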